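# A MINIMAX COMPARISON OF VARIANCE REDUCTION AND SGD UNDER INTERPOLATION: TRADEOFFS BETWEEN COMPUTE AND CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a model fits every example exactly, the gradient noise vanishes at the solution and stochastic gradient descent (SGD) converges linearly. This is often taken to mean that variance reduction is useless for overparameterized models. We determine how much it can help in the standard abstraction of such models: $L$-smooth interpolating losses whose mean satisfies the Polyak–Łojasiewicz inequality with constant $\mu$. Let $\kappa=L/\mu$ and $\nu=1+\ell/\mu$, where $\ell$ bounds the negative curvature of the losses. If each sample is evaluated once, the minimax number of gradient evaluations is $\Theta(\kappa\nu\log(1/\varepsilon))$, and constant-step SGD attains it. If samples may be evaluated again, it is $\Theta(\kappa\sqrt\nu\log(1/\varepsilon))$. Both lower bounds hold for all randomized algorithms. Variance reduction is therefore worth a factor $\Theta(\sqrt\nu)$, which is a constant for convex losses and can be as large as $\sqrt\kappa$.

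## 1 INTRODUCTION

Variance reduction methods such as SVRG (Johnson & Zhang, 2013) evaluate the same sample at two points and subtract the gradients. The extra computation pays off in many convex problems, but rarely in deep learning (Defazio & Bottou, 2018).

The paper *A Non-asymptotic Comparison of SVRG and SGD: Tradeoffs between Compute and Speed*, cited below as [NAC], compares the two methods at an equal number of back-propagations. It models overparameterization by least squares without label noise. From simulations and experiments, it concludes that SGD always wins in this regime.

Noiseless least squares has two special features: it interpolates, and it is convex. Neural networks share only the first. We ask which feature is responsible for the conclusion. We keep interpolation and replace convexity by the Polyak–Łojasiewicz (PL) inequality, which wide networks satisfy around their initialization (Liu, Zhu & Belkin, 2022). We measure the departure from convexity by $\nu=1+\ell/\mu$. Our contributions are the following.

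- Every algorithm that evaluates each sample once needs $\Omega(\kappa\nu\log(1/\varepsilon))$ evaluations, and SGD matches this. No schedule, momentum or preconditioner improves the worst case. In particular, the known $\kappa^2$ bound for SGD under PL and interpolation is optimal in this class.
- Every algorithm, with unrestricted sample reuse, needs $\Omega(\kappa\sqrt\nu\log(1/\varepsilon))$ evaluations. A recursive gradient estimator matches this with at most two evaluations per sample.
- The streaming SVRG of [NAC] needs only $O(\kappa^{5/3}\log(1/\varepsilon))$ evaluations. For general smooth losses it therefore beats every single-evaluation method by a factor of order $\kappa^{1/3}$ in the worst case.

### 1.1 RELATED WORKS

**SGD under interpolation.** Schmidt & Le Roux (2013) and Ma, Bassily & Belkin (2018) proved linear convergence for convex problems. Under the PL inequality, Bassily, Belkin & Ma (2018) and Vaswani, Bach & Schmidt (2019) obtained $O(\kappa^2\log(1/\varepsilon))$ in our notation. Liu et al. (2023) removed one factor $\kappa$ under an additional "aiming" condition. Our analysis of SGD uses the Moreau envelope argument of Davis & Drusvyatskiy (2019).

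**Non-convex variance reduction.** Our SVRG bound follows the approach of Reddi et al. (2016), Allen-Zhu & Hazan (2016) and Lei et al. (2017). The optimal method is PAGE (Li et al., 2021), a descendant of SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). Condat & Richtárik (2025) showed that PAGE benefits from weak convexity on finite sums, and we adapt that idea to interpolating streams. The upper bounds thus use known techniques. The main new results are the lower bounds.

**Lower bounds.** Chains of hidden directions underlie the stationarity bounds of Carmon et al. (2020) and Arjevani et al. (2019). Yue, Fang & Lin (2023) used geometrically scaled chains to prove $\Omega(\kappa\log(1/\varepsilon))$ for PL functions with exact gradients. Bai, Liu & Luo (2024) treated PL finite sums under mean-squared smoothness. A 2026 preprint on "dense weak hiding", which we cite from memory, hides directions in dense noise to handle individually smooth finite sums. Our second construction uses that principle. To our knowledge, none of these stochastic constructions imposes interpolation or separates one evaluation per sample from two for uniformly smooth losses.

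## 2 PRELIMINARY

### 2.1 NOTATIONS

We write $f_\xi$ for the loss on sample $\xi$, $f=\mathbb Ef_\xi$, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants. The three methods below start at $\theta^{(0)}=0$ and update $\theta^{(t+1)}=\theta^{(t)}-\alpha g^{(t)}$.

- **SGD** uses $g^{(t)}=\nabla f_\xi(\theta^{(t)})$ for a fresh sample $\xi$.
- **SVRG** stores the current iterate $\tilde\theta$ every $T$ steps, together with the mean $\bar g$ of $N$ fresh gradients at $\tilde\theta$. It forms $g^{(t)}$ by adding to $\bar g$ the mean of $\nabla f_\xi(\theta^{(t)})-\nabla f_\xi(\tilde\theta)$ over $b$ fresh samples.
- **PAGE** refreshes at time $0$, and afterwards with probability $1/N$ per step. A refresh sets $g^{(t)}$ to the mean of $N$ fresh gradients at $\theta^{(t)}$. Otherwise $g^{(t)}=g^{(t-1)}+\nabla f_\xi(\theta^{(t)})-\nabla f_\xi(\theta^{(t-1)})$ for a fresh $\xi$.

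### 2.2 THE INTERPOLATING MODEL

**Definition 1** (Problem class). *Let $0\le\ell\le L$ and $0<\mu\le L/2$. A problem is a distribution over losses $f_\xi:\mathbb R^d\to[0,\infty)$, in any dimension $d$, such that:*

1. *each $\nabla f_\xi$ is $L$-Lipschitz, and each $f_\xi+\frac\ell2\|\cdot\|^2$ is convex;*
2. *some $\theta^*$ satisfies $f_\xi(\theta^*)=0$ for all $\xi$;*
3. *$\|\nabla f(\theta)\|^2\ge2\mu f(\theta)$ for all $\theta$.*

*We set $\kappa=L/\mu$ and $\nu=1+\ell/\mu$.*

Noiseless least squares with bounded inputs has $\ell=0$. Taking $\ell=L$ allows arbitrary smooth non-convex losses.

A *query* selects a point $\theta$ and a sample, either fresh or previously drawn. It returns $f_\xi(\theta)$ and $\nabla f_\xi(\theta)$, so it corresponds to one back-propagation.

Let $Q_\infty(\varepsilon)$ be the least query budget with which a randomized algorithm outputs $\hat\theta$ with $\mathbb Ef(\hat\theta)\le\varepsilon f(0)$ on every problem. Let $Q_1(\varepsilon)$ be the same quantity when every query must use a fresh sample. Algorithms know $d,L,\ell,\mu$ and have unlimited memory and arithmetic.

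We use three standard consequences of smoothness and nonnegativity:

$$\|\nabla f_\xi\|^2\le2Lf_\xi,\qquad f(\theta)\le2f(\theta')+L\|\theta-\theta'\|^2,\tag{1}$$

$$f(\theta-\alpha g)\le f(\theta)-\tfrac\alpha2\|\nabla f(\theta)\|^2-\tfrac\alpha2(1-\alpha L)\|g\|^2+\tfrac\alpha2\|g-\nabla f(\theta)\|^2.\tag{2}$$

### 2.3 THE DECAY RATE OF SGD

**Theorem 2** (SGD). *With $\alpha=1/(12L\nu)$,*
$$\mathbb Ef(\theta^{(t)})\le\kappa\Big(1-\frac1{72\kappa\nu}\Big)^tf(0).$$

Negative curvature reduces the learning rate in this guarantee by the factor $\nu$, even though the noise vanishes at the solution.

## 3 AN ADVANTAGE FOR VARIANCE REDUCTION

By (1) and the PL inequality, a batch of $O(\kappa)$ samples estimates $\nabla f$ to constant relative accuracy anywhere. A control variate spreads the cost of this batch over many steps.

**Theorem 3** (SVRG). *Let $\alpha=1/(2L)$, $T=\lfloor\kappa^{1/3}\rfloor$, $b=2T^2$ and $N=\lceil4\kappa\rceil$. Each outer loop costs at most $9\kappa$ queries and multiplies the expected loss by at most $1-T/(8\kappa)$. Hence $O(\kappa^{5/3}\log(1/\varepsilon))$ queries suffice for $\varepsilon\le1/2$.*

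A recursive estimator does better.

**Theorem 4** (PAGE). *With $N=\lceil32\kappa\rceil$ and $\alpha=1/(32L\sqrt\nu)$, each step after the initial refresh costs at most three queries on average, and*
$$\mathbb Ef(\theta^{(t)})\le\kappa\Big(1-\frac1{66\kappa\sqrt\nu}\Big)^tf(0).$$

## 4 MATCHING LOWER BOUNDS

Our main result shows that Theorems 2 and 4 are optimal in their respective classes.

**Theorem 5** (Lower bounds). *For all $L,\ell,\mu$ in Definition 1 and all $0<\varepsilon\le c$,*
$$Q_1(\varepsilon)\ge c\,\kappa\nu\log(1/\varepsilon),\qquad Q_\infty(\varepsilon)\ge c\,\kappa\sqrt\nu\log(1/\varepsilon).$$

**Corollary 6** (The value of variance reduction). *For $0<\varepsilon\le c/\kappa$,*
$$Q_1(\varepsilon)=\Theta\big(\kappa\nu\log\tfrac1\varepsilon\big),\qquad Q_\infty(\varepsilon)=\Theta\big(\kappa\sqrt\nu\log\tfrac1\varepsilon\big),\qquad \frac{Q_1(\varepsilon)}{Q_\infty(\varepsilon)}=\Theta\Big(\sqrt{1+\ell/\mu}\Big).$$

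The hard instances work like a combination lock. A variable $w$ is pulled towards a hidden *key* $u_j$ by a noisy gradient. When $w$ gets close to $u_j$, a *latch* variable $z_j$ moves to a hidden position, and the pull switches to the next key. Each key must be estimated before the next can be observed. A stage has $n$ keys, which cost order $\kappa$ samples each on average. Completing it reduces the loss by a constant factor.

Against single evaluations, the same noise vector can hide all keys in a stage. This creates little negative curvature and allows $n\asymp\nu$.

Two evaluations would cancel that noise. Against sample reuse, each key therefore needs its own noise vector. Switching between these vectors creates more negative curvature, and allows only $n\asymp\sqrt\nu$.

## 5 DISCUSSION

In the minimax sense, interpolation makes variance reduction unnecessary exactly when $\ell=O(\mu)$. Least squares lies in this range, which is consistent with [NAC]. Outside it, the conclusion fails by a factor that can reach $\sqrt\kappa$.

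For a network with squared loss, the negative curvature is at most the residual times the norm of the network's Hessian. That norm shrinks with width in the neural tangent regime (Liu, Zhu & Belkin, 2022). This suggests that near-linearity is the property that removes the need for control variates. This is only an interpretation, since Definition 1 is global and the network estimates are local.

Our lower bounds are worst-case statements in high dimension, with an unlimited supply of samples. They do not predict the gain on a particular network, and they do not cover small training sets. We also do not claim that the exponent $5/3$ is sharp for SVRG.

## A THE PROOF OF THEOREM 2

Let $\lambda=2\mu\nu$ and $\Phi(\theta)=\min_x\{f(x)+\frac\lambda2\|x-\theta\|^2\}$, with minimizer $\bar\theta$. Minimality and the PL inequality give
$$f(\theta)-f(\bar\theta)\ge\tfrac\lambda2\|\theta-\bar\theta\|^2=\frac{\|\nabla f(\bar\theta)\|^2}{2\lambda}\ge\frac\mu\lambda f(\bar\theta).$$
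Since $\ell,\mu\le\lambda/2$, weak convexity gives
$$\langle\nabla f(\theta),\theta-\bar\theta\rangle\ge f(\theta)-f(\bar\theta)-\tfrac\ell2\|\theta-\bar\theta\|^2\ge\tfrac12\big(f(\theta)-f(\bar\theta)\big)\ge\frac\mu{3\lambda}f(\theta).$$
Use $\bar\theta$ as a candidate in the definition of $\Phi$ at the next iterate $\theta^+$. By (1),
$$\mathbb E\Phi(\theta^+)\le\Phi(\theta)-\frac{\alpha\mu}3f(\theta)+\lambda\alpha^2Lf(\theta)=\Phi(\theta)-\frac{f(\theta)}{72\kappa\nu}.$$
Finally, $\Phi\le f\le\kappa\Phi$, where the second inequality follows from (1). ∎

## B THE PROOF OF THEOREM 3

Consider one outer loop, indexed by $0\le t<T$, and condition on its snapshot. Put
$$f_t=\mathbb Ef(\theta^{(t)}),\qquad d_t=\mathbb E\|\theta^{(t)}-\tilde\theta\|^2,\qquad V=\sum_t\mathbb E\|g^{(t)}\|^2.$$
Then $\sum_td_t\le\alpha^2T^2V$, and (1) gives $f_0\le2f_t+Ld_t$.

The mini-batch error has mean zero given the past, including $\bar g$. Since $N\ge\max\{4\kappa,b\}$,
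$$\mathbb E\|g^{(t)}-\nabla f(\theta^{(t)})\|^2\le\frac{2Lf_0}N+\frac{L^2d_t}b\le\mu f_t+\frac{3L^2d_t}b.$$
These errors sum to at most $\mu\sum_tf_t+\frac38V$. Summing (2) and using the PL inequality,
$$f_T\le f_0-\frac{\alpha\mu}2\sum_tf_t-\frac\alpha{16}V\le\Big(1-\frac{\alpha\mu T}4\Big)f_0.$$
The last step uses $Tf_0\le2\sum_tf_t+L\alpha^2T^2V$ and $T^2\le\kappa$. The cost is $N+2bT\le9\kappa$. ∎

## C THE PROOF OF THEOREM 4

Condition on $(\theta,g)$ and let $\theta^+=\theta+\delta$, where $\delta=-\alpha g$. Define
$$Z=\|g-\nabla f(\theta)\|^2+\alpha L\|g\|^2,\qquad\Delta=\nabla f_\xi(\theta^+)-\nabla f_\xi(\theta).$$
Co-coercivity for $f_\xi+\frac\ell2\|\cdot\|^2$ gives $\langle\Delta+\ell\delta,L\delta-\Delta\rangle\ge0$. Together with $\langle\Delta,\delta\rangle\ge-\ell\|\delta\|^2$, this yields $\|\Delta\|^2\le L\langle\Delta,\delta\rangle+2L\ell\|\delta\|^2$. Therefore
$$\alpha L\|g+\Delta\|^2+\|\Delta\|^2\le(\alpha L+4\alpha^2L\ell)\|g\|^2.$$

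Without a refresh, the mean squared estimation error grows by at most $\mathbb E\|\Delta\|^2$. Thus $\mathbb EZ^+\le Z+4\alpha^2L\ell\|g\|^2$.

With a refresh, (1) and the PL inequality give
$$\mathbb EZ^+\le\Big(\frac{2\kappa}N+\alpha L\Big)\|\nabla f(\theta^+)\|^2\le\frac{\|\nabla f(\theta^+)\|^2}8\le\frac{\|\nabla f(\theta)\|^2+\alpha^2L^2\|g\|^2}4.\tag{3}$$

Let $\Phi=f+\alpha NZ$ and combine the two cases with (2). The coefficient of $\|g\|^2$ is negative, because $4\alpha^2L\ell N\le0.13$ and $\alpha L\le1/32$. Hence
$$\mathbb E\Phi^+\le\Phi-\tfrac\alpha4\|\nabla f(\theta)\|^2-\tfrac\alpha2Z\le\Big(1-\frac1{66\kappa\sqrt\nu}\Big)\Phi.$$
At time $0$, the refresh estimate in (3) gives $\mathbb EZ\le Lf(0)/4$, so $\mathbb E\Phi\le\kappa f(0)$. ∎

## D LEMMAS ABOUT THE HARD INSTANCES

### D.1 THE CONSTRUCTION

Fix the following smooth functions on $\mathbb R$.

- $\zeta$ is nonincreasing, equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and satisfies $|\zeta'|\le2$.
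- $H$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$, and satisfies $H'^2\le CH(1-H)$. The squared sine of a smooth step from $0$ to $\pi/2$ is an example.
- $\psi$ takes values in $[0,2]$, is supported in $[-\frac12,\frac12]$, and equals $1+y$ for $|y|\le\frac14$.
- $\varphi$ has compact support, satisfies $|\varphi'|\le4$, and equals $t^2/2-t$ for $|t|\le2$.
- $\Gamma$ is convex, vanishes on $[-1,1]$, and has bounded first and second derivatives. It satisfies $\Gamma''\ge1+|\varphi''|$ on $\operatorname{supp}\varphi\setminus[-2,2]$.

For vectors put $\rho_r(x)=\zeta(\|x\|/r)\,x$. This map is the identity for $\|x\|\le r$, and
$$\|\rho_r(x)\|\le\min\{\|x\|,2r\},\qquad\|\rho_r'\|\le4,\qquad\|\rho_r''\|\le C/r.$$

The parameters are integers $n,S\ge1$ and a real number $M\ge1$. Set $K_1=200$. We choose an absolute constant $K_2$ large, and then an absolute constant $r\ge12$ large. Next $R$ is chosen large in terms of $n,M$. Finally, the block dimension $D$ is chosen large in terms of everything else.

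**One stage.** The variables are $z_1,\dots,z_n,w\in\mathbb R^D$. The hidden data are unit vectors $v_1,\dots,v_n$ and keys $u_1,\dots,u_n$. The keys are *admissible* if the singular values of $[u_1\cdots u_n]$ lie in $[0.9,1.1]$. We assume admissibility throughout this appendix.

Given a trigger $h_0\in[0,1]$, set $h_{n+1}=0$ and define, for $1\le j\le n$,
$$y_j=\langle v_j,\rho_r(z_j)\rangle,\qquad h_j=H(y_j),\qquad\pi_j=h_{j-1}\prod_{i=j}^n(1-h_i),$$
$$B_j=\tfrac12(\|z_j\|^2+1)-y_j,\qquad G_j=\zeta(4\|w-u_j\|).$$
The gates $G_j$ have disjoint supports. Also,
$$\tfrac12(1-y_j)^2\le B_j\le4\|\nabla B_j\|^2.\tag{4}$$
The first inequality uses $|y_j|\le\|z_j\|$. For the second, $B_j=\frac12\|z_j-v_j\|^2$ inside radius $r$. Outside it, $B_j\le\frac12(\|z_j\|+1)^2$ and $\|\nabla B_j\|\ge\|z_j\|-4$.

The stage loss is
$$F_\xi=\sum_{j=1}^n\Big[B_j+(1-h_{j+1})(1-G_j)\psi(y_j)+K_2(1-h_j)\Big]+K_1\Big(\tfrac12\|w\|^2+A_\xi\Big).\tag{5}$$
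Here $\xi=[\xi_1\cdots\xi_n]$ has independent $\mathcal N(0,1/D)$ entries, and is replaced by zero if $\|\xi\|>2$. Put
$$\sigma_j^2=M(n+1-j)/400,\qquad\Lambda_j=1000(n+1-j).$$
There are two choices for the term $A_\xi$.

**Lock I, against single evaluations.** With $q=(1-h_j)_{j=1}^n$,
$$A_\xi=-\sum_j\pi_j\langle u_j,\rho_{12}(w)\rangle+W\big(q,\sqrt M\langle\xi_1,w\rangle\big),\qquad W(q,s)=s^2+\frac{\|q\|^2s}{14\sqrt{\|q\|^2+s^2}},$$
where $W(0,0)=0$.

**Lock II, against sample reuse.** Here we require $M\ge n$ and set
$$A_\xi=\sum_j\Lambda_j\big[\pi_j\varphi(t_j)+\Gamma(t_j)\big],\qquad t_j=\frac{\langle u_j+\sigma_j\xi_j,\rho_R(w)\rangle}{\Lambda_j}.$$

**The full loss.** Take $S$ stages, each with its own variables, hidden data and independent noise. Write $\theta=(\theta_1,\dots,\theta_S)$, where $\theta_k=2^{-k}(z^k,w^k)$, and set
$$f_\xi(\theta)=\sum_{k=1}^S4^{-k}F^k_\xi,\qquad h_0^1=1,\qquad h_0^k=h_n^{k-1}\quad(k>1).$$

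### D.2 INTERPOLATION AND CURVATURE

Dots denote derivatives along a straight line. In this subsection $z$ includes the preceding stage's last latch, which determines $h_0$.

**Lemma 7** (Switching weights). *Let $p=\sum_jc_j\pi_j$ for constants $|c_j|\le1$. Then*
$$|\partial p/\partial h_i|\le2,\qquad|\ddot p|\le C\|\dot z\|^2,\qquad\sum_{j:\pi_j>0}\frac{\dot\pi_j^2}{\pi_j}\le C\|\dot z\|^2.$$
*Moreover, $\dot\pi_j=0$ wherever $\pi_j=0$, and*
$$\sum_j\pi_j\le1,\qquad\sum_j(n+1-j)\pi_j\le\sum_{j=1}^n(1-h_j).$$

*Proof.* Draw independent bits $X_0,\dots,X_n$ with means $h_i$. Then $\pi_j$ is the probability that the last $1$ is in position $j-1$. On this event there are at least $n+1-j$ zeros among $X_1,\dots,X_n$. This proves the last display and the bound on $\partial p/\partial h_i$. A smooth nonnegative function has zero derivative at its zeros.

Consider the score
$$Y=\sum_{i:\,0<h_i<1}\frac{\dot h_i(X_i-h_i)}{h_i(1-h_i)}.$$
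The condition on $H$ gives $\mathbb EY^2\le C\|\dot z\|^2$. Each $\dot\pi_j$ is the expectation of $Y$ times the indicator of the event defining $\pi_j$. These events are disjoint, so Cauchy–Schwarz gives $\sum_j\dot\pi_j^2/\pi_j\le\mathbb EY^2$.

Since $p$ is multilinear in $h$, the diagonal blocks of its Hessian in $z$ have norm at most $C$. For $i<k$,
$$\Big|\frac{\partial^2p}{\partial h_i\partial h_k}\Big|\le2P_{ik},\qquad P_{ik}=\prod_{l>i,\ l\ne k}(1-h_l).$$
Since $\|\nabla h_i\|^2\le Ch_i$, the off-diagonal blocks have total squared Frobenius norm at most $C\sum_{i<k}h_ih_kP_{ik}$. Each summand is the probability that the last two ones are at $i$ and $k$, so the sum is at most one. ∎

**Lemma 8** (Sample losses). *We have $F_\xi\ge\sum_jB_j\ge0$, and all $f_\xi$ vanish at a common point. The second derivatives of $f_\xi$ along unit directions lie in $[-C,CM]$ for Lock I and in $[-Cn,CM]$ for Lock II.*

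*Proof.* Note that $W\ge-\|q\|^2$ and $\Gamma\ge0$. Lemma 7 then gives $A_\xi\ge-C\sum_j(1-h_j)$ for both locks. Taking $K_2\ge CK_1$ proves the first claim. Every term in (5) vanishes when $z_j=v_j$ for all $j$ and $w=0$.

It suffices to bound the curvature of one stage. The factor $4^{-k}$ cancels the scaling of $\theta_k$, and each variable occurs in at most two stages. The part of (5) other than $A_\xi$ has Hessian norm at most $C$. Indeed, each $z_j$ interacts only with its neighbors and $w$, and at most one gate is nonzero near any point.

*Lock I.* The first sum has Hessian norm at most $C$, by Lemma 7 and admissibility.

Let $x=(q,s)$. The cubic $\|q\|^2s$ and its first two derivatives are bounded by $\|x\|^3$, $3\|x\|^2$ and $6\|x\|$. Its quotient by $\|x\|$ therefore has Hessian norm at most $14$ away from zero, and has a Lipschitz gradient everywhere. We may thus work with second derivatives almost everywhere. The Hessian form of $W$ lies between $-\|\dot q\|^2$ and $\|\dot q\|^2+3\dot s^2$.

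We have $\|\dot q\|\le C\|\dot z\|$, $\dot s^2\le4M\|\dot w\|^2$ and $\ddot s=0$. The remaining chain-rule term, $\sum_j(\partial W/\partial q_j)\ddot q_j$, is at most $C\|\dot z\|^2$ in absolute value because $|\partial W/\partial q_j|\le1$. This proves the claim for Lock I.

*Lock II.* We have
$$\ddot A_\xi=\sum_j\Lambda_j\ddot\pi_j\varphi+\sum_j\Lambda_j\big[2\dot\pi_j\varphi'\dot t_j+(\pi_j\varphi''+\Gamma'')\dot t_j^2\big]+\sum_j\Lambda_j(\pi_j\varphi'+\Gamma')\ddot t_j,$$
with the functions evaluated at $t_j$. The first sum is at most $Cn\|\dot z\|^2$ in absolute value, by Lemma 7. The last is at most $Cn(1+\sigma_1)\|\dot w\|^2/R\le\|\dot w\|^2$ in absolute value.

On $\operatorname{supp}\varphi$ we have $\pi_j\varphi''+\Gamma''\ge\pi_j$. Outside it, $\varphi'=0$ and $\Gamma''\ge0$. Completing the square bounds the middle sum below by
$$-16\sum_{j:\pi_j>0}\Lambda_j\dot\pi_j^2/\pi_j\ge-Cn\|\dot z\|^2.$$
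It is bounded above by $Cn\|\dot z\|^2+C\sum_j\Lambda_j\dot t_j^2$. Finally, $\sum_j\Lambda_j\dot t_j^2\le CM\|\dot w\|^2$, because $\sigma_j^2/\Lambda_j\le M$ and the key and noise matrices have norm at most two. ∎

### D.3 THE PL INEQUALITY

**Lemma 9** (Mean of the lock). *For either lock, $\mathbb EA_\xi=a_0(w)+\sum_{j\ge1}\pi_ja_j(w)$, where:*

1. *$0\le a_0(w)\le C\|w\|^2$, and $|a_j(w)|\le5\|w\|$ for $j\ge1$;*
2. *$\langle\nabla_w\mathbb EA_\xi,w\rangle\ge-\frac12\|w\|^2-5\|w\|\sum_j\pi_j$;*
3. *if $\|w\|\le12$, then $\|\nabla a_0\|\le\frac1{16}$ and $\|\nabla a_j+u_j\|\le\frac1{16}$ for $j\ge1$.*

*Proof.* The noise is symmetric and satisfies $\mathbb E\langle\xi_j,x\rangle^2\le\|x\|^2/D$.

For Lock I, the part of $W$ that is odd in $s$ has mean zero. Thus $a_0=M\,\mathbb E\langle\xi_1,w\rangle^2$ and $a_j=-\langle u_j,\rho_{12}(w)\rangle$. All three claims follow for large $D$.

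For Lock II, $a_0=\sum_j\Lambda_j\mathbb E\Gamma(t_j)$ and $a_j=\Lambda_j\mathbb E\varphi(t_j)$. For large $D$,
$$\mathbb E|\Lambda_jt_j|\le\tfrac54\|w\|,\qquad\sum_j\Lambda_j\mathbb Et_j^2\le C\|w\|^2.$$
Claim 1 follows from $|\varphi(t)|\le4|t|$ and $0\le\Gamma(t)\le Ct^2$.

For $\|w\|\le R$,
$$\langle\nabla_wA_\xi,w\rangle=\sum_j\Lambda_jt_j\big(\pi_j\varphi'(t_j)+\Gamma'(t_j)\big)\ge-4\sum_j\pi_j|\Lambda_jt_j|.$$
For $\|w\|>R$, use $\|\nabla_wA_\xi\|\le Cn(1+\sigma_1)\le R/2$. This proves claim 2.

For $\|w\|\le12$, put $\bar t_j=\langle u_j,w\rangle/\Lambda_j$, so that $|\bar t_j|\le0.014$. As $D\to\infty$, $\mathbb E|t_j-\bar t_j|\to0$ uniformly in $w$ and the keys. The functions $\varphi',\Gamma'$ are Lipschitz, $\|\xi_j\|\le2$ and $\mathbb E\xi_j=0$. Hence $\nabla a_j=(\bar t_j-1)u_j+o(1)$ and $\nabla a_0=o(1)$. ∎

**Lemma 10** (PL inequality). *For either lock, $f\le Cn\|\nabla f\|^2$ everywhere.*

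*Proof.* Let $F^k=\mathbb EF^k_\xi$ and $g^k=2^k\nabla_{\theta_k}f$. Then $g^k$ is the gradient of $F^k+\frac14F^{k+1}$ in $(z^k,w^k)$, and $\|\nabla f\|^2=\sum_k4^{-k}\|g^k\|^2$. Quantities with index $S+1$ are zero. We omit the stage index where possible.

*Step 1: a bound for every stage.* The gates contribute a vector of norm at most $16$ to $g_w$. Lemma 9(2) gives $\|g_w\|\ge K_1(\|w\|/2-5)-16$, so
$$\|w\|\le11+\|g_w\|/100.\tag{6}$$
For the latches,
$$g_{z_j}=z_j+c_j\rho_r'(z_j)v_j,\qquad c_j=-1+(1-h_{j+1})(1-G_j)\psi'(y_j)+H'(y_j)E_j,\tag{7}$$
where $E_j$ is the partial derivative of $F^k+\frac14F^{k+1}$ in $h_j$. Lemmas 7 and 9(1) give
$$|E_j+K_2|\le2+10K_1(\|w^k\|+\|w^{k+1}\|).\tag{8}$$
Since $F^k\le C(n+\sum_j\|z_j\|^2+\|w\|^2)$, equations (6)–(8) imply
$$F^k\le Cn\big(1+\|g^k\|^2+\|g^{k+1}\|^2\big).\tag{9}$$

*Step 2: finished stages.* Call a stage finished if all its $y_j\ge\frac34$. Then $\pi_j$, $\psi(y_j)$, $\psi'(y_j)$ and $H'(y_j)$ all vanish. Thus $g_{z_j}=\nabla B_j$, and Lemma 9(2) gives $\|g_w\|\ge K_1\|w\|/2$. By (4) and Lemma 9(1),
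$$F^k\le C\|g^k\|^2.\tag{10}$$
This proves the lemma if all stages are finished.

*Step 3: the first unfinished stage.* Let $k$ be this stage, so $h_0=1$. We claim that $\max\{\|g^k\|,\|g^{k+1}\|\}\ge\frac14$. Suppose not.

By (6), $\|w^k\|,\|w^{k+1}\|\le12$. Taking $K_2\ge2+240K_1$ in (8) gives $-2K_2\le E_j\le0$, so $|c_j|\le CK_2$. For $r$ large, (7) forces $\|z_j\|\le r$. Consequently,
$$-\tfrac14<\langle g_{z_j},v_j\rangle\le y_j-1+(1-h_{j+1})(1-G_j)\psi'(y_j).\tag{11}$$

This excludes $y_j\in[\frac12,\frac34)$. Each latch therefore has either $y_j<\frac12$ and $h_j=0$, or $y_j\ge\frac34$ and $h_j=1$. Inequality (11) also excludes $h_j=0$ together with $h_{j+1}=1$. Hence $h$ consists of ones followed by zeros. If $J\le n$ is the position of the first zero, then $\pi_J=1$.

Lemma 9(3) now gives
$$\|w-u_J\|\le\tfrac18+\frac{16+\|g_w\|}{K_1}<\tfrac14.$$
Thus $G_J=1$, and (11) fails at $j=J$. This proves the claim.

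It follows that $\sum_{i\ge k}4^{-i}\le C\|\nabla f\|^2$. Apply (10) before stage $k$ and (9) from stage $k$ onwards, and sum with weights $4^{-i}$. ∎

## E THE PROOF OF THEOREM 5

**Lemma 11** (Estimating a key). *Let $u\sim\mathcal N(0,I_D/D)$, and fix $m\le\sigma^2$. An observer receives $m$ copies $u+\sigma\eta_i$, with independent $\eta_i\sim\mathcal N(0,I_D/D)$. It may also request $m$ adaptively chosen inner products with $u$. Its output $w$ satisfies $\Pr(\|w-u\|\le\frac12)\to0$ as $D\to\infty$, uniformly over observers.*

*Proof.* Given the copies, $u$ is Gaussian with covariance $I/(D(1+m/\sigma^2))\succeq I/(2D)$. Conditioning on the inner products leaves this covariance unchanged on a subspace of dimension at least $D-m$. The probability of a ball is largest when it is centered at the mean. The probability in question is therefore at most $\Pr(\chi^2_{D-m}\le D/2)$, which tends to zero. ∎

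**Lemma 12** (Query bound). *Consider Lock I with fresh samples only, or Lock II with arbitrary reuse. For $D$ large and any algorithm making $Q\le(S-1)Mn^2/800$ queries, there are admissible hidden data for which $\mathbb Ef(\hat\theta)\ge c\,4^{-S}f(0)$.*

*Proof.* Draw all $v_j$ uniformly from the sphere and all keys from $\mathcal N(0,I_D/D)$, independently. Number the $nS$ pairs $(u_l,v_l)$ consecutively across stages and call them links. For each link, $w$ and $\sigma_l$ refer to its own stage and position. Treat the output as a final, unanswered query. Below, $o(1)$ refers to $D\to\infty$, uniformly over algorithms.

*Step 1: an ideal oracle.* This oracle uses untruncated Gaussian noise and keeps a frontier $l$, initially $1$. On a query, it first advances the frontier by one if $\|w-u_l\|\le\frac12$. It then answers using the formula for $f_\xi$, with two changes relative to the updated frontier:

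- For links $i\ge l$, the functions $y_i$ and $G_i$ are replaced by zero.
- For links $i>l$, the terms $\Gamma(t_i)$ of Lock II are deleted.

The first change makes $\pi_i=0$ for $i>l$. Thus the oracle has not yet used $v_i$ for $i\ge l$. Nor has it used the keys, or the Lock II noise columns, of links $i>l$. Conditionally on the past, these vectors have their original distributions.

*Step 2: the ideal and true oracles agree.* Fix a query, and let $l$ be the frontier before it. The maps $\rho_r,\rho_R$ are bounded. By Step 1, with probability $1-o(1)$,
$$|y_i|<\tfrac14\quad(i\ge l),\qquad\|w-u_i\|>\tfrac12\quad(i>l),\qquad|t_i|<1\quad(i>l).\tag{12}$$
The last condition concerns Lock II only.

Under (12), the two changes leave the loss unchanged in a neighborhood of the query. Indeed, the affected $h_i$, $G_i$ and $\Gamma(t_i)$ already vanish there. The only remaining dependence on $y_i$ cancels, because
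$$B_i+\psi(y_i)=\tfrac12\|z_i\|^2+\tfrac32.$$
With probability $1-o(1)$, the keys are admissible and no sample that is drawn is truncated. The numbers of queries and links do not depend on $D$. By a union bound, with probability $1-o(1)$ the two experiments agree throughout and (12) holds at every query.

*Step 3: the frontier moves slowly.* We show that, with probability $1-o(1)$, the frontier does not leave a link $l$ until more than $\sigma_l^2$ answers have been given at that frontier.

Condition on the past when the frontier reaches $l$, before the first such answer. Reveal the hidden data of earlier links and freeze the frontier at $l$. Freezing does not change the first time that a query comes within $\frac12$ of $u_l$. By Lemma 11 and a union bound, it suffices to simulate each answer from one noisy copy of $u_l$ and one inner product with $u_l$.

For Lock II, an answer depends on $u_l$ only through $u_l+\sigma_l\xi_l$ for the queried sample. Reusing a sample reuses its copy. Thus $m$ answers require at most $m$ independent copies.

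For Lock I, request $\langle u_l,w\rangle$ and draw $s=\sqrt M\langle\xi_1,w\rangle$ for this stage. The other stages do not involve $u_l$. In this stage, the two scalars determine the value and all derivatives, except for one contribution to the $w$-gradient:
$$K_1\big(p\,u_l^\perp+\beta\,\xi_1^\perp\big),\qquad p=-\pi_l\,\zeta(\|w\|/12),\qquad\beta=\sqrt M\,\partial_sW(q,s).$$
Here $\perp$ denotes projection orthogonal to $w$.

If $\|w\|\ge24$, then $p=0$ and no copy is needed. Otherwise $|s|\le1/100$ with probability $1-o(1)$. If $l$ occupies position $j$ in its stage, then $\|q\|^2\ge n+1-j\ge1$. Therefore
$$\partial_sW=2s+\frac{\|q\|^4}{14(\|q\|^2+s^2)^{3/2}}\ge\frac{\|q\|}{20},$$
so $\beta\ge\sigma_l$. The vector $\xi_1^\perp$ is independent of $s$, and $|p|\le1$. Hence $p\,u_l^\perp+\beta\xi_1^\perp$ has the same conditional distribution as
$$p\,(u_l+\sigma_l\eta)^\perp+\sqrt{\beta^2-p^2\sigma_l^2}\;\eta'^\perp,$$
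for independent $\eta,\eta'\sim\mathcal N(0,I_D/D)$. The sample is never queried again, so this simulates the whole interaction correctly.

*Step 4: the loss at the output.* In each stage, $\sum_j\sigma_j^2\ge Mn^2/800$. For large $D$, with probability at least $\frac12$, the events of Step 2 hold and the frontier does not pass the first link of stage $S$. By (12), the output then has $|y_j|<\frac14$ throughout that stage. Lemma 8 and (4) give $f(\hat\theta)\ge4^{-S}n/4$.

On the other hand, $f(0)\le Cn$. Averaging over the hidden data proves the lemma. ∎

*Proof of Theorem 5.* Let $C_0\ge1$ be a constant valid in both Lemmas 8 and 10, and first suppose $\ell/\mu\ge C_0^2$. Multiply the losses by $C_0n\mu$ and set $M=\kappa/(C_0^2n)$. The PL inequality then holds with constant $\mu$, and the upper curvature bound is $L$.

- For Lock I, take $n=\lfloor\ell/(C_0^2\mu)\rfloor$. Then $M\ge1$, and the negative curvature is at most $C_0^2n\mu\le\ell$.
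- For Lock II, take $n=\lfloor\sqrt{\ell/\mu}/C_0\rfloor$. Then $M\ge n$, and the negative curvature is at most $C_0^2n^2\mu\le\ell$.

Both instances satisfy Definition 1. For small $\varepsilon$, we can choose $S$ so that the bound in Lemma 12 exceeds $\varepsilon f(0)$ and $S-1\ge c\log(1/\varepsilon)$. The required number of queries is then at least
$$cMn^2\log(1/\varepsilon)=c'\kappa n\log(1/\varepsilon).$$
Since $n\asymp\nu$ for Lock I and $n\asymp\sqrt\nu$ for Lock II, both bounds follow.

If $\ell/\mu<C_0^2$, then $\nu\le C$, and a convex example suffices. Choose $\theta^*\in\{-1,1\}$ uniformly. Let $f_\xi(\theta)=\frac L2(\theta-\theta^*)^2$ with probability $1/\kappa$, and $f_\xi=0$ otherwise.

With probability $(1-1/\kappa)^Q\ge e^{-2Q/\kappa}$, the first $Q$ samples are all zero. On this event the output is independent of $\theta^*$, and its mean loss is at least $f(0)$. Hence $Q_1\ge Q_\infty\ge\frac\kappa2\log(1/\varepsilon)$. ∎

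## F THE PROOF OF COROLLARY 6

For $\varepsilon\le c/\kappa$ we have $\log(2\kappa/\varepsilon)=O(\log(1/\varepsilon))$. Theorems 2 and 5 therefore determine $Q_1$.

For $Q_\infty$, run PAGE for $t=\lceil66\kappa\sqrt\nu\log(2\kappa/\varepsilon)\rceil$ steps. Stop and output $0$ if more than $6t/N$ refreshes are requested after the initial one. By a Chernoff bound, this has probability at most $2^{-6t/N}\le\varepsilon/2$. The method uses at most $N+8t$ queries, and by Theorem 4 its expected loss is at most $\varepsilon f(0)$. Theorem 5 gives the matching lower bound. ∎
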